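\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\G}{\Gamma}
\newcommand{\size}{\operatorname{size}}
\newcommand{\heading}[1]{\medskip\noindent{\bf #1}\par\nopagebreak}

\begin{document}

\title{Counting normal and fair proofs by stretching and shrinking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of David and Zaionc: the number,
finite or infinite, of normal and fair proofs of a formula of classical
propositional logic is computable. We compute from the formula a bound
such that the answer can be read off the list of its proofs whose size
is within that bound.
\end{abstract}

\section{Introduction}

This paper gives a simpler proof of the main theorem of David and Zaionc
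\cite[Theorem 9]{DZ}. The theorem says that one can compute how many
normal and fair proofs a formula has in classical natural deduction with
$\to$, $\wedge$, $\vee$ and $\bot$. Fairness, recalled below, limits the
use of proofs by cases and by contradiction.

The argument of \cite{DZ} builds a system of polynomial equations in a
partially ordered set of unknowns, computes its least solution in a
complete lattice, and then compares this solution with the numbers of
proofs. We need none of these steps. Our only operation is to replace a
subproof by a copy of another one from the same branch. It shows that a
large proof can always be made larger, and can also be made slightly
smaller. The theorem follows at once. We also avoid identifying goals
that have the same set of hypotheses, a step of \cite{DZ} which can give
a wrong count in the presence of disjunction (Example 2). The gain is in
the proof: we make no claim of efficiency.

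For implicational logic, counting was solved by Ben-Yelles. The plan of
a stretching lemma and a shrinking lemma is taken from his solution, as
presented by Hindley \cite[Chapter 8]{Hin}; it parallels the usual
finiteness test for context-free languages. Later treatments of that
fragment use grammars \cite{TAH,AB}, graphs \cite{WY} or a calculus for
proof search \cite{EMP}. The last method has been extended to full
intuitionistic propositional logic \cite{EMP2}. We know of no treatment
of fair classical proofs other than \cite{DZ}.

Fairness deletes hypotheses, so their multiplicities matter. To handle
them we use the lemmas of Dickson \cite{Dic} and K\"onig, a combination
familiar from Kripke's work on entailment \cite{Kri} and from Karp and
Miller \cite{KM}. The form we need, Lemma \ref{bound}, is standard (see
the introduction of \cite{FFSS}), and we include its proof. Our
contribution is to observe that this one lemma, applied at the two ends
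of a longest branch, gives both stretching and shrinking.

\section{The logic}

\subsection{Formulae and terms}

We use the calculus of \cite{DZ}, which is Parigot's
$\lambda\mu$-calculus \cite{Par} as extended by de Groote \cite{dG}.

\begin{defn}
Formulae are built from atoms and $\bot$ with $\to$, $\wedge$ and
$\vee$. We write $\neg A$ for $A\to\bot$. Terms are built from
$\lambda$-variables $x,y,\dots$ and $\mu$-variables $\alpha,\beta,\dots$
by
\begin{align*}
t&::=x\mid\lambda x.t\mid\langle t,t\rangle\mid\omega_1t\mid\omega_2t
 \mid\mu\alpha.t\mid(\alpha\ t)\mid(t\ \varepsilon),\\
\varepsilon&::=t\mid\pi_1\mid\pi_2\mid[y_1.t,\,y_2.t].
\end{align*}
Terms that differ only in the names of bound variables are identified.
A \emph{context} $\G$ is a finite set of declarations $x:A$ and
$\alpha:\neg A$ of distinct variables. A \emph{goal} is a pair
$\G\vdash B$. A \emph{proof} of this goal is a term $t$ such that
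$\G\vdash t:B$ follows from the rules below. A proof of a formula $F$ is
a proof of the goal $\vdash F$.
\begin{gather*}
\frac{}{\G,x:A\vdash x:A}\qquad
\frac{\G,x:A\vdash t:B}{\G\vdash\lambda x.t:A\to B}\,{\to_i}\qquad
\frac{\G\vdash t:A\to B\quad\G\vdash u:A}{\G\vdash(t\ u):B}\,{\to_e}
\\[1ex]
\frac{\G\vdash t_1:A_1\quad\G\vdash t_2:A_2}
 {\G\vdash\langle t_1,t_2\rangle:A_1\wedge A_2}\,{\wedge_i}\qquad
\frac{\G\vdash t:A_1\wedge A_2}{\G\vdash(t\ \pi_j):A_j}\,{\wedge_e}\qquad
\frac{\G\vdash t:A_j}{\G\vdash\omega_jt:A_1\vee A_2}\,{\vee_i}
\\[1ex]
\frac{\G\vdash t:D_1\vee D_2\quad\G,y_1:D_1\vdash t_1:B\quad
 \G,y_2:D_2\vdash t_2:B}{\G\vdash(t\ [y_1.t_1,y_2.t_2]):B}\,{\vee_e}
\\[1ex]
\frac{\G,\alpha:\neg A\vdash t:A}
 {\G,\alpha:\neg A\vdash(\alpha\ t):\bot}\,{\bot_i}\qquad
\frac{\G,\alpha:\neg B\vdash t:\bot}{\G\vdash\mu\alpha.t:B}\,{\bot_e}
\end{gather*}
\end{defn}

\subsection{Normal and fair proofs}

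We write $\vec e$ for a possibly empty list of terms and projections
$\pi_j$. Application associates to the left.

\begin{defn}
A proof is \emph{normal} if it contains no redex, that is, no subterm of
one of the forms
\[
(\lambda x.t\ u),\quad(\langle t_1,t_2\rangle\ \pi_j),\quad
(\omega_jt\ [y_1.t_1,y_2.t_2]),\quad
(t\ [y_1.t_1,y_2.t_2]\ \varepsilon),\quad(\mu\alpha.t\ \varepsilon).
\]
A normal proof is \emph{fair} if the following conditions hold.
\begin{enumerate}
\item[(a)] In each subterm $(x\ \vec e\ [y_1.t_1,y_2.t_2])$, the variable
$x$ is free in neither $t_1$ nor $t_2$.
\item[(b)] No subterm $\mu\alpha.t$ has type $\bot$ or a type $\neg C$.
\item[(c)] No subterm $\mu\alpha.t$ of type $B$ is in the scope of a
declaration $\beta:\neg B$.
\end{enumerate}
\end{defn}

\heading{Remark}
Condition (a) says that the hypothesis used for a case analysis is
deleted in both branches. This is how it is made precise in
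\cite[Section 3.4]{DZ}. The informal wording in \cite[Section 2.3]{DZ}
admits two other readings. Our proof covers them too: see
Section \ref{other}.

\begin{thm}\label{main}
The number of normal and fair proofs of a formula $F$, as an element of
$\mathbb N\cup\{\infty\}$, is computable from $F$.
\end{thm}

\section{Proof of the main result}

\subsection{The idea of the proof}

A proof of a goal can be reused for any goal that has the same
conclusion and more $\lambda$-variables. A long enough sequence of goals
whose contexts grow at a bounded rate always contains a goal followed,
somewhere later, by such a richer one. A longest branch of a large proof
provides two sequences of this kind.
\begin{itemize}
\item Starting from the root, each step adds at most one hypothesis. So
some subproof can replace a smaller one, and the proof grows.
\item Starting from the leaf, the subproofs are small and thus
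\emph{use} few hypotheses. So some subproof can replace a larger one,
and the proof shrinks by a bounded amount.
\end{itemize}
By the first point, one large proof gives infinitely many. By the
second, a bounded search tells whether there is a large proof.

\subsection{Proof trees}

We first group consecutive eliminations into one rule. A \emph{path}
from $A$ to $B$ is a possibly empty sequence of steps leading from $A$
to $B$. A step goes either from $C_1\wedge C_2$ to $C_j$, for a chosen
$j$, or from $C\to D$ to $D$, with \emph{side formula} $C$. Given a path
with side formulae $A_1,\dots,A_p$ and terms $u_1,\dots,u_p$, let
$\vec e$ list the corresponding projections and terms in the order of
the steps. For $x:A$ in $\G$, consider the rules
\[
\frac{(\G\vdash u_k:A_k)_{k\le p}}{\G\vdash(x\ \vec e):B}\,\mathit{use}
\qquad
\frac{(\G\vdash u_k:A_k)_{k\le p}\quad
 (\G\setminus\{x:A\},\,y_j:D_j\vdash t_j:B)_{j=1,2}}
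 {\G\vdash(x\ \vec e\ [y_1.t_1,y_2.t_2]):B}\,\mathit{case}
\]
where the path goes from $A$ to $B$ in the first rule, and from $A$ to
$D_1\vee D_2$ in the second. We call $x$ the \emph{head} of the rule.

\begin{lem}\label{trees}
The normal and fair proofs are exactly the terms typed by the rules
$\to_i$, $\wedge_i$, $\vee_i$, $\bot_i$, use, case and $\bot_e$, the
last being allowed only when $B$ is neither $\bot$ nor a negation and
$\G$ contains no $\beta:\neg B$. The goal and the term determine the
derivation.
\end{lem}

\begin{proof}
Write a typed normal term as $(h\ \varepsilon_1\dots\varepsilon_n)$ with
$n$ maximal, and suppose $n\ge1$. Then $h$ is not $(\alpha\ t)$, because
a term of type $\bot$ cannot be applied. It is not a $\lambda$- or
$\mu$-abstraction, a pair or an injection, because $(h\ \varepsilon_1)$,
being typed, would be a redex. So $h$ is a $\lambda$-variable. By the
fourth kind of redex, only $\varepsilon_n$ can be a case analysis. Hence
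every typed normal term has the form of the conclusion of exactly one of
the listed rules, and the goal and the term determine the premises.

A term of such a form is normal if and only if the terms in the premises
are. It is then fair if and only if these terms are fair and (a), (b),
(c) hold at the root. This last requirement is expressed by the deletion
of $x$ in \emph{case} and by the restriction on $\bot_e$. The lemma
follows by induction on the term.
\end{proof}

From now on, ``proof'' means normal and fair proof, viewed as a
derivation tree for these rules. Its \emph{size} is its number of nodes.
Its \emph{height} is the number of edges of a longest branch.

Fix $F$. Let $S$ consist of $\bot$ and the subformulae of $F$, and let
$b=c+3$, where $c$ is the number of occurrences of binary connectives in
$F$. We consider only goals $\G\vdash B$ such that $B\in S$, each
declaration $x:A$ or $\alpha:\neg A$ has $A\in S$, and no two
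$\mu$-variables have the same type. The goal $\vdash F$ is of this kind,
and the property passes from the conclusion of each rule to its
premises. The \emph{weight} $|g|$ of a goal $g$ is its number of
$\lambda$-variables. Four facts can be read off the rules.
\begin{enumerate}
\item[(F1)] The proofs of $F$ of a given size are finitely many and can
be listed. Indeed, a goal is the conclusion of finitely many rule
instances, and these can be listed.
\item[(F2)] A proof of height $h$ has size at most $b^h$. Indeed, a rule
has at most $b-1$ premises, and $1+(b-1)b^{h-1}\le b^h$ for $h\ge1$.
\item[(F3)] The weight of a premise exceeds that of the conclusion by at
most $1$.
\item[(F4)] Replacing a subproof by another proof of the same goal
yields a proof.
\end{enumerate}

\subsection{Comparing goals}

\begin{defn}
We write $g\preceq g'$ if $g$ and $g'$ have the same conclusion and the
same set of types of $\mu$-variables and if, for each $A\in S$, the goal
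$g'$ has at least as many $\lambda$-variables of type $A$ as $g$. This
relation is transitive.
\end{defn}

\begin{lem}\label{move}
Let $t$ be a proof of $g$.
\begin{enumerate}
\item If $g\preceq g'$, then $g'$ has a proof of the same size as $t$.
\item There is a goal $g^\circ\preceq g$ with $|g^\circ|\le\size(t)$ of
which $t$ is a proof, with the same size.
\end{enumerate}
\end{lem}

\begin{proof}
1. Take the bound variables of $t$ fresh. Rename the variables of $g$,
one-to-one, into variables of $g'$ of the same kind and type. Then add
the remaining declarations of $g'$ to every context of the tree. They
declare only $\lambda$-variables, so every rule stays valid.

2. Remove from all contexts those $\lambda$-variables of $g$ that are
not the head of any rule in $t$. Every rule stays valid. Since a node
has at most one head, at most $\size(t)$ of the $\lambda$-variables of
$g$ remain.
\end{proof}

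\begin{lem}\label{bound}
One can compute from $F$ an integer $N$ such that, for all goals
$g_0,\dots,g_N$ with $|g_i|\le b^i$ for each $i$, there are $i<j$ with
$g_i\preceq g_j$.
\end{lem}

\begin{proof}
Call a sequence $g_0,g_1,\dots$ \emph{bad} if $|g_i|\le b^i$ for each $i$
and there are no $i<j$ with $g_i\preceq g_j$.

No infinite sequence is bad (this is Dickson's lemma). Indeed, first
extract an infinite subsequence on which the conclusion and the set of
types of $\mu$-variables are constant. Then, for each $A\in S$ in turn,
extract one on which the number of $\lambda$-variables of type $A$ is
non-decreasing, by repeatedly choosing a later goal for which this
number is least. The final subsequence is increasing for $\preceq$.

Up to the names of variables, there are finitely many goals of each
weight, and they can be listed. So the finite bad sequences, ordered by
extension, form a finitely branching tree without an infinite branch. By
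K\"onig's lemma this tree is finite. Build it level by level until a
level is empty, and let $N$ be the greatest length of a bad sequence.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

Let $M=b^N$.

\begin{lem}\label{pump}
If $F$ has a proof of size $s>M$, then it has
\begin{enumerate}
\item a proof of size greater than $s$ (stretching);
\item a proof of size $s'$ with $s-M\le s'<s$ (shrinking).
\end{enumerate}
\end{lem}

\begin{proof}
By (F2) the given proof has height greater than $N$. Fix a longest
branch.

1. Let $t_0,\dots,t_N$ be the subproofs at the first $N+1$ nodes of the
branch, \emph{starting from the root}, and let $g_0,\dots,g_N$ be their
goals. By (F3), $|g_i|\le i\le b^i$. Lemma \ref{bound} gives $i<j$ with
$g_i\preceq g_j$. By Lemma \ref{move}(1), $g_j$ has a proof of size
$\size(t_i)>\size(t_j)$. Put it in place of $t_j$, using (F4).

2. Now let $t_0,\dots,t_N$ be the subproofs at the first $N+1$ nodes
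\emph{starting from the leaf}, and let $g_0,\dots,g_N$ be their goals.
Since the branch is a longest one, $t_i$ has height $i$, so
$\size(t_i)\le b^i$. By Lemma \ref{move}(2), $t_i$ proves a goal
$g_i^\circ\preceq g_i$ with $|g_i^\circ|\le b^i$. Lemma \ref{bound} gives
$i<j$ with $g_i^\circ\preceq g_j^\circ\preceq g_j$. By
Lemma \ref{move}(1), $g_j$ has a proof of size $\size(t_i)$. Put it in
place of $t_j$. Since $\size(t_i)<\size(t_j)\le M$, the total size drops
by at least $1$ and at most $M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Compute $M$ and, by (F1), list the proofs of $F$ of size at most $2M$.

If one of them has size greater than $M$, answer $\infty$. This is
correct because repeated stretching gives proofs of unbounded size.

Otherwise, answer the length of the list. This is correct because $F$
then has no proof of size greater than $M$. Indeed, a smallest such
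proof would have size greater than $2M$, and shrinking it would give a
smaller proof whose size is still greater than $M$.
\end{proof}

\subsection{Other restrictions on proofs}\label{other}

The argument depends on the rules only through (F1)--(F4) and
Lemma \ref{move}. It also allows goals to carry a label from a finite
set computed from $F$, with $\preceq$ relating only goals with equal
labels: in Lemma \ref{bound}, let the first extraction make the label
constant as well. Theorem \ref{main} therefore holds in the following
variants.

\begin{enumerate}
\item \emph{The other readings of (a).} One may delete $x$ only when it
is itself the disjunction, that is, when $\vec e$ is empty. Only the
rule \emph{case} changes, and (F1)--(F4) and Lemma \ref{move} keep their
proofs.

One may instead delete nothing, and forbid a case analysis on
$D_1\vee D_2$ inside a branch of another one on $D_1\vee D_2$. Label
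each goal with a set $\Sigma\subseteq S$, empty at the root. The rule
\emph{case} requires $D_1\vee D_2\notin\Sigma$ and adds this formula to
$\Sigma$ in its two branches. All other premises inherit $\Sigma$. The
operations of Lemma \ref{move} do not touch the labels, so the same
proofs apply again.

\item \emph{The variants of \cite[Section 3.6]{DZ}}, with the
conventions used there. For minimal logic, drop $\bot_i$ and $\bot_e$.
For intuitionistic logic, replace them by the rule from $\G\vdash\bot$
to $\G\vdash B$, for $B\ne\bot$. For $\eta$-long proofs, allow only the
introduction rule when the conclusion is an implication or a
conjunction. None of these changes involves the $\lambda$-variables, and
(F1)--(F4) and Lemma \ref{move} remain true.

\item \emph{Proofs with no subterm $\mu\alpha.(\alpha\ v)$ in which
$\alpha$ is not free in $v$.} This non-local restriction is mentioned,
but not treated, in \cite[Section 3.6]{DZ}. For a subproof $u$, let
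$U(u)$ be the set of types of its free $\mu$-variables. Let
$R(u)=\{\neg A\}\setminus U(v)$ if $u=(\alpha\ v)$ with $\alpha:\neg A$,
and $R(u)=\emptyset$ otherwise. Then $\mu\alpha.u$ is forbidden exactly
when the type of $\alpha$ is in $R(u)$. In Lemma \ref{pump}, label the
goal of each subproof $u$ with $(U(u),R(u))$. The operations of
Lemma \ref{move} preserve labels and create no forbidden subterm. The
label of a node is determined by its rule and the labels of its
premises. So replacing a subproof by one with the same label changes no
label outside it, and stretching and shrinking preserve the restriction.
\end{enumerate}

\section{Examples}

In these examples $P$ is an atom.

\heading{Example 1}
The formula $F=\neg P\vee P$ has the proof
$\mu\alpha.(\alpha\ \omega_1\lambda x.(\alpha\ \omega_2x))$. Starting from
the root, its branch meets the goal $\alpha:\neg F\vdash\bot$ and later
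the richer goal $\alpha:\neg F,\,x:P\vdash\bot$. Repeated stretching
gives the infinitely many proofs
\[
\mu\alpha.(\alpha\ \omega_1\lambda x_1.\cdots
(\alpha\ \omega_1\lambda x_n.(\alpha\ \omega_2x_n))\cdots).
\]

\heading{Example 2}
One cannot replace $\preceq$ by equality of the conclusions and of the
\emph{sets} of hypotheses. Let $D=P\vee P$ and let $g$ be
\[
p:P,\ x_1:D,\ x_2:D,\ x_3:D\vdash P.
\]
In a proof of $g$ every conclusion is $P$ or $\bot$. Apart from its
leaf, a branch contains at most three \emph{case} rules, one $\bot_e$
and one $\bot_i$, and nothing else. So $g$ has finitely many proofs,
under each reading of (a).

However, the goals reached after one or two case analyses have the same
conclusion and the same set of hypotheses as $g$. The construction of
\cite[Section 3.4]{DZ} reuses the unknown $n$ of $g$ for such goals. Its
equations then imply $n\ge1+n^2$, which forces $n=\infty$. Thus the
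intermediate description of the count by those equations
\cite[Theorem 27]{DZ} fails for $g$, although Theorem \ref{main} holds.

\heading{Example 3}
Under (a), multiplicities affect even the existence of a fair proof. Let
$H=(P\vee P)\wedge(\neg P\vee\neg P)$. A proof of $x:H\vdash\bot$ must end
with \emph{case}, and so needs a proof of $y:P\vdash\bot$ or of
$y:\neg P\vdash\bot$. Neither is classically valid, so there is no such
proof. On the other hand, $x:H,\,x':H\vdash\bot$ has the proof
\[
(x\ \pi_1\ [y.v,\,y.v]),\qquad\text{where }
v=(x'\ \pi_2\ [z.(z\ y),\,z.(z\ y)]).
\]

\end{document}
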